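# A Short Proof of the Convergence Condition for the Variance in Gaussian Belief Propagation

Claude

*Autonomous unpublished manuscript*

***Abstract*—For scalar Gaussian belief propagation (BP) with pairwise factors, Su and Wu proved that the belief variances converge to the same positive values, for all initializations in an explicit set and all synchronous or totally asynchronous schedulings, if and only if a finite system of inequalities is feasible. This paper gives a short and self-contained proof of their theorem. The proof compares the upper and lower limits of a single sequence of messages. The upper limit solves the message inequalities, and the lower limit dominates every solution, so the two coincide. Existence of the limit, independence of the initialization and asynchronous convergence follow in one step. The converse takes a few lines and needs only one run with positive limiting variances, from any initialization. A separate short argument shows that, for a positive definite model on a connected graph and an initialization in the same set, a finite limiting variance is automatically positive.**

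***Index Terms*—Asynchronous scheduling, convergence, Gaussian belief propagation, graphical model, message passing, monotone iteration.**

## I. Introduction

Gaussian belief propagation (BP) estimates the marginal means and variances of a Gaussian distribution by exchanging messages along the edges of a graph [1], [2]. Its updates are local, which makes it useful for distributed estimation and for sparse linear systems [3]. On a tree it is exact. On a graph with loops it may diverge, and a message may even cease to be defined.

Diagonal dominance [2], walk-summability [4] and convex decomposability [5] are sufficient for convergence. For the variances under zero initialization, [4] also gives a criterion through the spectral radii of computation trees, which leaves one boundary case open. Su and Wu [6, Theorem 4] obtained an exact criterion. The variances converge to the same positive values, for every initialization in a set $\mathcal A$ and every totally asynchronous scheduling, if and only if a set $\mathcal S$ defined by finitely many inequalities is nonempty. Both sets are recalled in Section II.

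Related work treats reweighted updates [7], the means and damping [8], linear Gaussian models [9], and general pairwise factorizations [10]. Recently, Watanabe [11] studied the set of all fixed points with positive definite beliefs, quoting the existence criterion and convergence to the maximal fixed point as known. We are not aware of a shorter proof of the full theorem than the one in [6], and we take that proof as the point of comparison.

The proof in [6] has five stages. It characterizes when the messages stay Gaussian, proves synchronous convergence from nonnegative initializations, and extends this to $\mathcal A$ by comparing several trajectories. It then invokes the asynchronous convergence theorem of [12], and finally controls the sign of the limit by a product inequality along walks.

In this paper, these stages are replaced by two observations about one sequence of messages under an arbitrary totally asynchronous scheduling. Let $\mathcal S_1$ be the set of admissible message vectors that the update does not decrease.

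1. The upper limit of the sequence, if finite, belongs to $\mathcal S_1$.
2. If the sequence starts in $\mathcal A$, its lower limit dominates every element of $\mathcal S_1$.

So if $\mathcal S_1\ne\emptyset$, a sequence started in $\mathcal A$ converges to the greatest element of $\mathcal S_1$. The first observation also gives the converse. The complete proof occupies Sections III, IV and V-A and uses no outside result.

The ingredients have precedents. The sets $\mathcal S_1$, $\mathcal S$ and $\mathcal A$, and the use of monotonicity and concavity of the update, come from [6], which also applies concavity along a segment. Proving convergence by comparing upper and lower limits is the method of Barles and Souganidis [13] for approximation schemes. The extremal-parameter argument in Lemma 3 is the classical uniqueness argument for monotone concave maps [14], [15]. Our contribution is to combine these ideas so that the five stages become unnecessary, and to give the construction in Lemma 4.

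Section II fixes the model. Section III bounds the message sequences, Section IV proves their convergence, and Section V treats the variances. Section VI compares the proof with the original one, Section VII gives two examples, and Section VIII concludes.

Inequalities between vectors, strict ones included, are meant in every component, and so are upper and lower limits. Convergence always means convergence to a finite limit.

## II. Gaussian Belief Propagation

Consider the density $f(\mathbf x)\propto\exp\{-\frac12\mathbf x^T\mathbf P\mathbf x+\mathbf h^T\mathbf x\}$, where $\mathbf P=(p_{ij})\succ0$ is indexed by $\mathcal V=\{1,\dots,N\}$ and $N\ge2$. Let $\mathcal E$ be the set of ordered pairs $(i,j)$ with $i\ne j$ and $p_{ij}\ne0$, and let $\mathcal N(i)$ be the set of neighbors of $i$. As in [6], the graph is connected. For $\mathbf w\in\mathbb R^{\mathcal E}$, put

$$
d_{ij}(\mathbf w)=p_{ii}+\sum_{k\in\mathcal N(i)\setminus j}w_{ki},\qquad
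b_i(\mathbf w)=p_{ii}+\sum_{k\in\mathcal N(i)}w_{ki}. \tag{1}
$$

Thus $b_i(\mathbf w)=d_{ij}(\mathbf w)+w_{ji}$ for every $j\in\mathcal N(i)$.

The message from $i$ to $j$ has the form $\exp\{-\frac12v_{ij}x_j^2+\beta_{ij}x_j\}$. If the current message precisions are $\mathbf w$, the integral defining the new message is finite exactly when $d_{ij}(\mathbf w)>0$. The new precision is then

$$
g_{ij}(\mathbf w)=-\frac{p_{ij}^2}{d_{ij}(\mathbf w)}. \tag{2}
$$

These functions form a map $\mathbf g$ on $\mathcal W=\{\mathbf w\mid d_{ij}(\mathbf w)>0\text{ for all }(i,j)\in\mathcal E\}$. The coefficients $\beta_{ij}$ do not affect the variances.

*Definition 1:* A (totally asynchronous) *scheduling* assigns to each $(i,j)\in\mathcal E$ an infinite set $\mathcal T_{ij}$ of update times, and integers $0\le\tau_{ij}(t)\le t$ with $\tau_{ij}(t)\to\infty$. The *run* with initialization $\mathbf v(0)$ is the sequence

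$$
v_{ij}(t+1)=
\begin{cases}
g_{ij}(\hat{\mathbf v}(t)),& t\in\mathcal T_{ij},\\
v_{ij}(t),& t\notin\mathcal T_{ij},
\end{cases}
\qquad \hat v_{ki}(t)=v_{ki}(\tau_{ki}(t)). \tag{3}
$$

The run is *well defined* if $d_{ij}(\hat{\mathbf v}(t))>0$ whenever $t\in\mathcal T_{ij}$, that is, if the messages stay Gaussian.

The synchronous scheduling $\mathbf v(t+1)=\mathbf g(\mathbf v(t))$ is a special case. The belief variances are

$$
\sigma_i^2(t)=\frac1{b_i(\mathbf v(t))}. \tag{4}
$$

When we say that $\sigma_i^2(t)$ converges, this includes that the denominator is nonzero for all large $t$.

The sets introduced in [6] are

$$
\mathcal S_1=\{\mathbf w\in\mathcal W\mid \mathbf w\le\mathbf g(\mathbf w)\},\qquad
\mathcal S=\{\mathbf w\in\mathcal S_1\mid b_i(\mathbf w)>0\text{ for all }i\}. \tag{5}
$$

Their initialization set $\mathcal A$ consists of all vectors $\mathbf v(0)$ that satisfy at least one of the following:

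- A1) $\mathbf v(0)\ge\mathbf 0$;
- A2) $\mathbf v(0)\ge\mathbf w_0$, where $\mathbf w_0\in\mathcal S_1$ is the limit of the synchronous run from $\mathbf 0$;
- A3) $\mathbf v(0)\ge\mathbf s$ for some $\mathbf s$ in the interior of $\mathcal S_1$.

## III. Bounds on the Message-Passing Process

We first record three properties of $\mathbf g$, and then apply them to an arbitrary run.

### A. Properties of the Update

*Proposition 1:*

- P1) If $\mathbf w\in\mathcal W$ and $\mathbf w'\ge\mathbf w$, then $\mathbf w'\in\mathcal W$ and $\mathbf g(\mathbf w)\le\mathbf g(\mathbf w')<\mathbf 0$. In particular, every element of $\mathcal S_1$ is negative.
- P2) $\mathcal W$ is convex, and each $g_{ij}$ is concave on $\mathcal W$.
- P3) If $\mathbf s$ is in the interior of $\mathcal S_1$, then $\mathbf s<\mathbf g(\mathbf s)$.

*Proof:* The function $d_{ij}$ is affine and nondecreasing, and $x\mapsto-p_{ij}^2/x$ is negative, increasing and concave for $x>0$. This gives P1) and P2). For P3), raise the single entry $s_{ij}$ by a small $\varepsilon>0$. The vector stays in $\mathcal S_1$, and $g_{ij}$ does not depend on that entry. Hence $s_{ij}+\varepsilon\le g_{ij}(\mathbf s)$. ■

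### B. Upper and Lower Limits of a Run

*Lemma 1:* If $\mathbf s\in\mathcal S_1$ and $\mathbf v(0)\ge\mathbf s$, then the run is well defined and $\mathbf v(t)\ge\mathbf s$ for all $t$.

*Proof:* Suppose that $\mathbf v(0),\dots,\mathbf v(t)\ge\mathbf s$. Then $\hat{\mathbf v}(t)\ge\mathbf s$, so P1) gives $\hat{\mathbf v}(t)\in\mathcal W$ and $\mathbf g(\hat{\mathbf v}(t))\ge\mathbf g(\mathbf s)\ge\mathbf s$. By (3), $\mathbf v(t+1)\ge\mathbf s$. ■

For a well-defined run, write

$$
\mathbf u=\limsup_{t\to\infty}\mathbf v(t),\qquad \boldsymbol\ell=\liminf_{t\to\infty}\mathbf v(t).
$$

Every message is negative once it has been updated, so $\boldsymbol\ell\le\mathbf u\le\mathbf 0$. Entries may equal $-\infty$, but the sums in (1) still make sense.

*Lemma 2:* For every well-defined run and every $(i,j)\in\mathcal E$,

$$
d_{ij}(\mathbf u)\ge0,\qquad u_{ij}\le-\frac{p_{ij}^2}{d_{ij}(\mathbf u)}, \tag{6}
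$$

where $-p_{ij}^2/0$ is read as $-\infty$. In particular, if $\mathbf u$ is finite, then $\mathbf u\in\mathcal S_1$. Moreover, if $\boldsymbol\ell\in\mathcal W$, then $\boldsymbol\ell\ge\mathbf g(\boldsymbol\ell)$.

*Proof:* Let $\underline\delta$ and $\overline\delta$ be the lower and upper limits of the positive numbers $d_{ij}(\hat{\mathbf v}(t))$ as $t\to\infty$ in $\mathcal T_{ij}$. Since every $\tau_{ki}(t)$ tends to infinity,

$$
d_{ij}(\boldsymbol\ell)\le\underline\delta,\qquad 0\le\overline\delta\le d_{ij}(\mathbf u).
$$

After its first update, $v_{ij}$ takes in turn the values $-p_{ij}^2/d_{ij}(\hat{\mathbf v}(t))$, $t\in\mathcal T_{ij}$, each for a finite time. As $x\mapsto-p_{ij}^2/x$ is continuous and increasing,

$$
u_{ij}=-p_{ij}^2/\overline\delta,\qquad \ell_{ij}=-p_{ij}^2/\underline\delta .
$$

The two displays give (6) and the last claim. If $\mathbf u$ is finite, (6) forces $d_{ij}(\mathbf u)>0$ on every edge, so $\mathbf u\in\mathcal S_1$. ■

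## IV. Convergence of the Message Precisions

Lemma 2 places the upper limit in $\mathcal S_1$. We now show that the lower limit lies above all of $\mathcal S_1$.

*Lemma 3:* If $\mathbf w\in\mathcal S_1$ and $\mathbf v(0)\in\mathcal A$, then the run is well defined and $\boldsymbol\ell\ge\mathbf w$.

*Proof:* In case A1), $\mathbf v(0)\ge\mathbf 0>\mathbf w$, and Lemma 1 applies. In particular, the synchronous run from $\mathbf 0$ stays above $\mathbf w$. So in case A2), $\mathbf v(0)\ge\mathbf w_0\ge\mathbf w$, and Lemma 1 applies again.

In case A3), Lemma 1 shows that the run is well defined and that $\boldsymbol\ell\ge\mathbf s$. Hence $\boldsymbol\ell\in\mathcal W$. Let $\theta$ be the largest number in $[0,1]$ for which

$$
\mathbf z=(1-\theta)\mathbf s+\theta\mathbf w\le\boldsymbol\ell .
$$

It exists because this condition is closed and holds at $\theta=0$. If $\theta<1$, then Lemma 2, P1), P2) and P3) give, in this order,

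$$
\boldsymbol\ell\ \ge\ \mathbf g(\boldsymbol\ell)\ \ge\ \mathbf g(\mathbf z)\ \ge\ (1-\theta)\mathbf g(\mathbf s)+\theta\,\mathbf g(\mathbf w)\ >\ \mathbf z. \tag{7}
$$

The last inequality is strict in every component, so $\theta$ could be increased. Therefore $\theta=1$, which means $\boldsymbol\ell\ge\mathbf w$. ■

*Theorem 1:* If $\mathcal S_1\ne\emptyset$, then $\mathcal S_1$ has a greatest element $\mathbf v^*$, and $\mathbf g(\mathbf v^*)=\mathbf v^*$. For every $\mathbf v(0)\in\mathcal A$ and every scheduling, the run is well defined and converges to $\mathbf v^*$. Conversely, if some well-defined run converges, then $\mathcal S_1\neq\emptyset$.

*Proof:* Take any run with $\mathbf v(0)\in\mathcal A$. By Lemma 3, it is well defined and $\boldsymbol\ell$ dominates the nonempty set $\mathcal S_1$. Hence $\mathbf u$ is finite, and $\mathbf u\in\mathcal S_1$ by Lemma 2. Taking $\mathbf w=\mathbf u$ in Lemma 3 gives $\boldsymbol\ell\ge\mathbf u$.

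The run therefore converges. Its limit belongs to $\mathcal S_1$ and dominates $\mathcal S_1$, so it is the greatest element $\mathbf v^*$, whichever run was taken. Lemma 2 gives both $\mathbf v^*\le\mathbf g(\mathbf v^*)$ and $\mathbf v^*\ge\mathbf g(\mathbf v^*)$. The converse is contained in Lemma 2. ■

## V. Convergence of the Belief Variances

### A. The Necessary and Sufficient Condition

The equivalence of 1) and 2) below is the theorem of Su and Wu [6, Theorem 4].

*Theorem 2:* The following statements are equivalent.

1. $\mathcal S\ne\emptyset$.
2. For every $\mathbf v(0)\in\mathcal A$ and every scheduling, the run is well defined, and each $\sigma_i^2(t)$ converges to a positive limit that depends on neither the initialization nor the scheduling.
3. For some $\mathbf v(0)\in\mathbb R^{\mathcal E}$ and some scheduling, the run is well defined, and each $\sigma_i^2(t)$ converges to a positive limit.

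When they hold, the limit in 2) is $1/b_i(\mathbf v^*)$.

*Proof:*

*Sufficiency:* Let $\mathbf w\in\mathcal S$. By Theorem 1, every run from $\mathcal A$ is well defined and converges to $\mathbf v^*\ge\mathbf w$. Hence $b_i(\mathbf v(t))\to b_i(\mathbf v^*)\ge b_i(\mathbf w)>0$, which proves 2).

*Necessity:* Statement 2) implies 3) because $\mathbf 0\in\mathcal A$. For the run in 3),

$$
b_i(\mathbf u)\ \ge\ \lim_{t\to\infty}b_i(\mathbf v(t))\ >\ 0\qquad\text{for all }i.
$$

Each entry of $\mathbf u$ occurs in one of these sums, so none equals $-\infty$. By Lemma 2, $\mathbf u\in\mathcal S_1$, and hence $\mathbf u\in\mathcal S$. ■

### B. The Sign of the Limit

The proof of the main theorem is now complete. The argument in [6] yields somewhat more than its statement: for runs from $\mathcal A$, convergence to any finite limits already forces $\mathcal S\ne\emptyset$. We recover this as well, by raising one incoming message at each node until the belief precision there is nonnegative. This subsection is the only place where positive definiteness and connectedness are used.

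*Lemma 4:* If some run is well defined, then there is a $\mathbf w\in\mathcal S_1$ with $b_i(\mathbf w)\ge0$ for all $i$.

*Proof:* Suppose first that the graph has a cycle. Choose for each node $j$ a neighbor $\pi(j)$ so that $\pi(\pi(j))\ne j$. To do this, follow a fixed cycle in one direction, and from every other node step toward that cycle. With $\mathbf u$ the upper limit of the run, set

$$
w_{ij}=
\begin{cases}
\max\{u_{ij},\,-d_{ji}(\mathbf u)\},& i=\pi(j),\\
u_{ij},& i\ne\pi(j).
\end{cases} \tag{8}
$$

If $i\ne\pi(j)$, then $u_{ij}$ is a term of $d_{j\pi(j)}(\mathbf u)\ge0$. It is therefore finite, and $d_{ij}(\mathbf u)>0$ by (6). Consequently $\mathbf w$ is finite, $\mathbf w\ge\mathbf u$, and

$$
b_j(\mathbf w)=d_{j\pi(j)}(\mathbf u)+w_{\pi(j)j}\ge0\qquad\text{for all }j.
$$

It remains to check that $\mathbf w\in\mathcal S_1$. If $i\ne\pi(j)$, then $d_{ij}(\mathbf w)\ge d_{ij}(\mathbf u)>0$, and (6) gives $g_{ij}(\mathbf w)\ge u_{ij}=w_{ij}$. If $i=\pi(j)$, then $j\ne\pi(i)$, so $w_{ji}=u_{ji}$ and $d_{ji}(\mathbf u)>0$. By (6),

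$$
d_{ij}(\mathbf w)=b_i(\mathbf w)-u_{ji}\ \ge\ \frac{p_{ij}^2}{d_{ji}(\mathbf u)}\ >\ 0 .
$$

Hence $g_{ij}(\mathbf w)\ge-d_{ji}(\mathbf u)$. Also $g_{ij}(\mathbf w)\ge u_{ij}$, by (6) and $d_{ij}(\mathbf w)\ge d_{ij}(\mathbf u)$. Thus $g_{ij}(\mathbf w)\ge w_{ij}$.

If the graph is a tree, we use a Perron vector, as is usual for walk-summable models [4]. Choose signs $\epsilon_i=\pm1$, working outward from a root, so that $\epsilon_i\epsilon_jp_{ij}=-|p_{ij}|$ on every edge. The matrix $\bar{\mathbf P}=(\epsilon_i\epsilon_jp_{ij})$ is positive definite, and $c\mathbf I-\bar{\mathbf P}$ is entrywise nonnegative and irreducible for large $c$. Every such matrix has an entrywise positive eigenvector, by the Perron–Frobenius theorem [16]. Hence $\bar{\mathbf P}\mathbf y=\lambda\mathbf y$ for some $\mathbf y>\mathbf 0$ and $\lambda>0$. Put $w_{ij}=-|p_{ij}|y_i/y_j$. Then $b_i(\mathbf w)=\lambda$ and $d_{ij}(\mathbf w)=\lambda+|p_{ij}|y_j/y_i$, so $\mathbf w\in\mathcal W$ and $g_{ij}(\mathbf w)>w_{ij}$. ■

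*Theorem 3:*

1. A well-defined run exists if and only if $\mathcal S_1\ne\emptyset$.
2. If $\mathcal S_1\ne\emptyset$, the numbers $b_i(\mathbf v^*)$ are either all positive or all zero.
3. If $\sigma_i^2(t)$ converges for one node $i$ along one well-defined run with $\mathbf v(0)\in\mathcal A$, then $\mathcal S\ne\emptyset$.

*Proof:* Part 1) follows from Lemmas 1 and 4. For 2), Lemma 4 and the maximality of $\mathbf v^*$ give $b_i(\mathbf v^*)\ge0$. At the fixed point $\mathbf v^*$ we have $b_i=d_{ij}-p_{ij}^2/d_{ji}$, and so, as in [6, (41)],

$$
b_i\,d_{ji}=d_{ij}d_{ji}-p_{ij}^2=b_j\,d_{ij}.
$$

Thus $b_i$ and $b_j$ vanish together on every edge, and connectedness gives 2). In 3), the run converges to $\mathbf v^*$ by 1) and Theorem 1. Since $1/b_i(\mathbf v(t))$ has a finite limit, $b_i(\mathbf v^*)\ne0$. By 2), $\mathbf v^*\in\mathcal S$. ■

### C. The Semidefinite Test

The test proposed in [6, Theorem 5] minimizes $\alpha$ over $(\mathbf w,\alpha)$ subject to

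$$
\begin{bmatrix}d_{ij}(\mathbf w)&p_{ij}\\p_{ij}&-w_{ij}\end{bmatrix}\succeq0\quad\text{for }(i,j)\in\mathcal E,\qquad
\alpha+b_i(\mathbf w)\ge0\quad\text{for }i\in\mathcal V. \tag{9}
$$

*Corollary 1:* Problem (9) is feasible exactly when $\mathcal S_1\ne\emptyset$, and its optimal value is then $\alpha^*=-\min_i b_i(\mathbf v^*)$. Hence $\mathcal S\ne\emptyset$ if and only if (9) is feasible and $\alpha^*<0$.

*Proof:* Since $p_{ij}\ne0$, the matrix constraint says that $d_{ij}(\mathbf w)>0$ and $w_{ij}\le g_{ij}(\mathbf w)$. So $\mathbf w$ ranges over $\mathcal S_1$, and the greatest element $\mathbf v^*$ maximizes every $b_i$. ■

## VI. Relationship With the Original Proof

The table lists the results of [6] on which its Theorem 4 rests, and what takes their place here.

| Result in [6] | Method in [6] | In this paper |
|---|---|---|
| Theorem 1: Gaussian form of messages | Auxiliary monotone trajectory and contradiction | Lemma 1 for sufficiency; the converse is not needed |
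| Lemma 2: nonnegative initializations | Monotone convergence and squeezing | Lemmas 1 and 2 |
| Theorem 2: initializations in $\mathcal A$ | Three trajectories, iterated concavity and comparison of their limits | The single chain (7) |
| Theorem 3: asynchronous scheduling | Nested boxes and the theorem of [12] | No separate argument |
| Lemma 3: sign of the limit | Product inequality along walks, and exactness of BP on trees | Not needed |

The saving comes from using the upper limit of the run under study as an element of $\mathcal S_1$. It is available before convergence is known, and it is unaffected by delays. It serves as the comparison vector for sufficiency and as the required element of $\mathcal S$ for necessity.

The two steps marked as not needed are nevertheless recovered in Theorem 3. That proof also covers nodes of degree one. These need some care, because a message into such a node occurs in no denominator, so the derivation of the lower bound [6, (19)] does not apply to it. The comparison with computation trees in [6, Theorem 6] is a separate result, which we neither use nor reprove.

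## VII. Examples

*Example 1:* The conditions $\mathcal S_1\neq\emptyset$ and $\mathcal S\neq\emptyset$ differ. Take $N=3$, $p_{ii}=1$ and $p_{ij}=1/2$ for $i\ne j$, so that $\mathbf P\succ0$. The synchronous run from $\mathbf 0$ is

$$
v_{ij}(t)=-\frac{t}{2(t+1)},\qquad \sigma_i^2(t)=t+1 .
$$

The messages converge while the variances diverge. Thus $\mathcal S_1\ne\emptyset$ and $\mathcal S=\emptyset$, which is the second alternative in part 2) of Theorem 3.

*Example 2:* The interior in A3) cannot be replaced by $\mathcal S_1$, or even by $\mathcal S$. Take $N=4$, $p_{ii}=1$ and $p_{ij}=\sqrt3/5$ for $i\ne j$, so that $\mathbf P\succ0$. A vector with all entries equal to $v$ is a fixed point exactly when $2v^2+v+3/25=0$, that is, when $v=-1/5$ or $v=-3/10$. Both vectors lie in $\mathcal S$.

By symmetry and Theorem 1, $\mathbf v^*$ is the first of them. Every run from $\mathcal A$ therefore has limiting variances $5/2$. A run started at the second stays there and has variances $10$. The step that fails for this initialization is the strict inequality in (7).

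## VIII. Conclusion

The convergence condition of Su and Wu follows from comparing the upper and lower limits of one run. When $\mathcal S_1$ is nonempty, every run from $\mathcal A$ converges to its greatest element under any totally asynchronous scheduling. The variances along these runs converge exactly when the belief precisions at that element are positive, which is the condition $\mathcal S\ne\emptyset$.
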